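# Small psd blocks for binary QPs: lower bounds for relaxations as tight as the doubly nonnegative one

Claude

*Autonomous unpublished manuscript*

**Abstract** The reduced doubly nonnegative (DNN) relaxations studied by Bomze, Cheng, Dickinson, Lisser and Liu keep the order of the positive-semidefinite (psd) matrix small. We ask how much further this order can be lowered if arbitrary liftings and many psd blocks are allowed. We consider purely binary QPs, and relaxations which do not depend on the objective and are at least as tight as the DNN relaxation for every quadratic objective. Linear inequalities count as blocks of order one. For every feasible set $F\subseteq\{0,1\}^n$, such a relaxation with $r$ blocks of order at most $d$ satisfies
$$d+\log_2 r\ \ge\ \log_2|F|-O(\log^2 n).$$
For unconstrained problems and every $d\le n+1$, the least number of blocks is therefore $2^{\,n-d\pm O(\log^2n)}$, which is achieved by fixing variables. For every multidimensional knapsack set with $o(n/\log^3 n)$ constraints, fixing variables is optimal up to a factor $2^{o(n)}$. For quadratic assignment problems of size $k$ with general costs, the least number of blocks is $k!\,2^{-d}k^{\pm O(\log k)}$ if $d\le k/2+1$, and $(k^2/d)^k\,2^{\pm O(k)}$ if $k\le d\le k^2$.

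**Keywords** Doubly nonnegative relaxation · Extended formulations · Block-diagonal semidefinite optimization · Multidimensional knapsack problem · Quadratic assignment problem

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27

## 1 Introduction

### 1.1 Motivation and structure of the paper

The completely positive reformulation of Burer (2009) leads to strong DNN bounds for binary QPs, but large psd matrices make these bounds expensive. Bomze et al. (2017, 2018) use the linear constraints to lower the matrix order without changing the bound. For $n$ binary variables and $m$ inequalities, the order drops from $n+m+1$ to $n+1$. In their knapsack experiments, only the reduced variants solve the largest instances.

There is an obvious way to continue. Fix $t$ variables in all possible ways and use one block for each choice. The order drops by $t$ and the bound does not deteriorate, but there are now $2^t$ blocks. One may hope that a better lifting avoids this price. We show that it does not, and that for unconstrained problems even the base 2 cannot be improved. Our lower bound applies to every binary feasible set and every block order.

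The closest earlier work is by Fawzi and Parrilo (2013). They show that a lift of the correlation polytope with blocks of order $d$ needs at least $\kappa(d)(1-3^{-d})^{-n/d}$ blocks, where $0<\kappa(d)\le 1$. This extends the bound $1.5^n$ of Kaibel and Weltge (2015) for linear formulations; see also Fiorini et al. (2015) and Braun et al. (2015). These proofs use only squares of affine functions, so they apply to our question with $F=\{0,1\}^n$. However, they give nothing once $d$ exceeds a multiple of $\log n$.

Song and Parrilo (2021) show that approximating the psd cone within a constant factor takes $\exp(\Omega(\min\{\sqrt n,n/d\}))$ blocks. Their result allows an approximation error, which ours does not, but it is superpolynomial only for $d=o(n/\log n)$. Averkov (2019) and Saunderson (2020) exclude exact representations of certain nonpolyhedral cones by small blocks. In our setting every order is attainable, and the issue is the number of blocks. Lower bounds on the total size of semidefinite formulations (Lee et al. 2015; Kothari and Lin 2026; Pelleriti and Pokutta 2026) do not address this issue, since the DNN relaxation itself has polynomial size.

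Several of our tools are borrowed. Entropy was used for linear formulations by Braverman and Moitra (2013) and Braun and Pokutta (2016). The use of the Hellinger distance follows Bar-Yossef et al. (2004), and conditioning on a suffix of one vector and a prefix of another follows Barak et al. (2013). Chains of faces limit the block order also in Saunderson (2020). We combine these tools with squares of affine functions whose coefficients are random in $\{1,\dots,n\}$. This choice leads to a one-coordinate inequality, Lemma 3, which loses nothing in the leading constant.

The rest of this section introduces the model. Section 2 proves the entropy inequalities, and Sect. 3 derives the general lower bound. Section 4 treats the two problem classes of Bomze et al. (2018). Section 5 concludes.

### 1.2 Basic concepts, notation and terminology

We write $[a:b]=\{a,\dots,b\}$, and $|x|$ for the number of ones in a binary vector $x$. The subvectors $x_{<i}$, $x_{>i}$, and so on have the obvious meaning. The symmetric and the psd matrices of order $d$ form the sets $\mathcal S^d$ and $\mathcal S^d_+$, with the trace inner product $\langle\cdot,\cdot\rangle$. Throughout, $n\ge2$, logarithms have base 2, and constants in $O(\cdot)$ are absolute.

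All random variables take finitely many values. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$; see Cover and Thomas (2006). The binary entropy function $h$ satisfies $h(q)\le2\sqrt{q(1-q)}$. For a distribution $\nu$ and a positive function $g$ on the same finite set, Gibbs' inequality says that
$$H(\nu)+\sum_y\nu(y)\log g(y)\le\log\sum_y g(y).\tag{1}$$
The Hellinger distance $\rho(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ is a metric, and
$$\rho(P,P')^2\le D(P\|P'),\qquad \Big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\Big|\le\rho(P,P')\quad\text{for }0\le f\le1.\tag{2}$$

### 1.3 Variants of block relaxations

Consider the problem
$$\max\{x^\top Qx: x\in F\},\qquad \emptyset\ne F\subseteq\{0,1\}^n,\quad Q\in\mathcal S^n.\tag{P}$$
For $X\in\mathcal S^n$, put
$$\widehat X=\begin{pmatrix}1&\operatorname{diag}(X)^\top\\ \operatorname{diag}(X)&X\end{pmatrix}.$$
If $F$ is described by linear constraints, the feasible set of its DNN relaxation has the form
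$$\mathcal D=\{X\in\mathcal P:\widehat X\succeq O\}.$$
Here the polyhedron $\mathcal P$ is given by the constraints and their linearized pairwise products; cf. Bomze et al. (2018, Sect. 3). With $m$ constraints besides $0\le x_i\le1$, it has $O((n+m)^2)$ inequalities.

An *$(r,d)$-relaxation* of $F$, where $r,d\ge1$, is a set
$$\mathcal K=\{\Phi(w,Y_1,\dots,Y_r):(w,Y_1,\dots,Y_r)\in\mathcal A,\ Y_j\in\mathcal S_+^{d_j}\text{ for }j\in[1:r]\}\subseteq\mathcal S^n\tag{3}$$
which contains $xx^\top$ for all $x\in F$. Here $w$ is a vector of free variables, $\mathcal A$ is an affine subspace, $\Phi$ is an affine map, and $d_j\le d$ for all $j$. Equations and free variables are not counted, and the coefficients are arbitrary real numbers.

We call $\mathcal K$ *strong* if $\widehat X\succeq O$ for all $X\in\mathcal K$. By separation, $\mathcal K$ gives a bound at least as tight as the DNN bound for every $Q$ if and only if $\mathcal K\subseteq\mathcal D$. In that case $\mathcal K$ is strong. We put
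$$r_d=\min\{r:\ F\text{ has an }(r,d)\text{-relaxation contained in }\mathcal D\}.$$
All our lower bounds hold for every strong relaxation. The upper bounds come from the usual disjunctive construction; cf. Balas (1998).

**Lemma 1** *If $F$ is described by $m$ linear constraints and is covered by $N$ affine subspaces of dimension at most $d-1$, then $r_d\le N+O((n+m)^2)$.*

*Proof* Let the columns of $R_j$ form a basis of the span of the vectors $(1,x^\top)^\top$ with $x$ in the $j$th subspace. There are at most $d$ columns. The set
$$\Big\{X\in\mathcal P:\ \widehat X=\sum_{j=1}^N R_jY_jR_j^\top\text{ for some }Y_1,\dots,Y_N\succeq O\Big\}$$
lies in $\mathcal D$ and contains $xx^\top$ for all $x\in F$. □

### 1.4 Duality

We need the following version of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 2** *Suppose that $F$ has a strong $(r,d)$-relaxation. Then there are psd matrices $A_j(x)$ and $B_j(\ell)$ of order at most $d$, $j\in[0:r]$, such that*
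$$\ell(x)^2=\sum_{j=0}^r\langle A_j(x),B_j(\ell)\rangle\tag{4}$$
*for all $x\in F$ and all affine functions $\ell:\mathbb R^n\to\mathbb R$.*

*Proof* Let $V_j$ be the sum of the ranges of $Y_j$ over all feasible points in (3), and regard $Y_j$ as a psd operator on $V_j$. A suitable average of finitely many feasible points is positive definite on every $V_j$. So Slater's condition holds after this restriction.

Write $\ell(x)=(1,x^\top)c$. The affine function $X\mapsto c^\top\widehat Xc$ is nonnegative on $\mathcal K$ and equals $\ell(x)^2$ at $X=xx^\top$. Let $B_0(\ell)\ge0$ be its infimum over $\mathcal K$. By conic duality with dual attainment, the function equals $B_0(\ell)+\sum_{j\ge1}\langle Y_j,B_j(\ell)\rangle$ on the feasible set, for some psd matrices $B_j(\ell)$. Take $A_0(x)=1$, and let $A_1(x),\dots,A_r(x)$ be the blocks of a preimage of $xx^\top$. □

## 2 Entropy inequalities

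We will use (4) to assign a random block to a random pair $(x,\ell)$. Knowing the block removes only about $\log r$ bits of entropy. Section 2.1 shows that remaining entropy in a coordinate forces a certain exchange to be possible there. Section 2.2 shows that each such exchange uses up one dimension of the block.

### 2.1 A single coordinate

Let $\alpha\in\{0,1\}$, $\beta\in[1:n]$, $U$ and $V$ be jointly distributed random variables. Call a triple $(a,y,v)$ *open* if there is a value $u$ such that both
$$\begin{aligned}&\Pr(\alpha=1-a,\ U=u,\ \beta=y,\ V=v)>0,\\ &\Pr(\alpha=1-a,\ U=u,\ \beta=y+1-2a)>0.\end{aligned}\tag{5}$$

**Lemma 3** *Let $\gamma$ be the probability that $(\alpha,\beta,V)$ is open, and put $J=I(\alpha;\beta,V)$ and $K=I(\beta;\alpha,U)$. Then, for $0<\varepsilon\le\frac12$,*
$$H(\alpha,\beta)\le\log(n+1)+\gamma H(\alpha)+\varepsilon(1-\gamma)+100\,(J+K)\log\tfrac1\varepsilon .$$

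*Proof* If $H(\alpha)\le\varepsilon$, the claim follows from $H(\alpha,\beta)\le\log n+H(\alpha)$. Otherwise, put
$$\kappa=H(\alpha)-\varepsilon\in(0,1),\qquad L=-\log(1-\kappa).$$
Note that $\kappa\le\log(1+\kappa)\le L$.

Let $\pi_a=\Pr(\alpha=a)>0$. We write $P_a$ and $\mathbb E_a$ for probability and expectation given $\alpha=a$, and indicate marginals by superscripts. Let $\nu$ be the law of $\beta$, and let $\nu_a=P_a^\beta$, extended by zero outside $[1:n]$.

Fix $a$, and put $\bar a=1-a$ and $\sigma=1-2a$. Define
$$t(y)=\min\{1,\nu_a(y+\sigma)/\nu_a(y)\},$$
with $t(y)=0$ if $\nu_a(y)=0$. Let $f(y,v)=t(y)$ if $(a,y,v)$ is not open, and $f(y,v)=0$ otherwise.

1\. We first show that
$$\kappa\,P_a(\text{not open})\le\log(n+1)-H(\nu_a)+L\,\mathbb E_af(\beta,V).\tag{6}$$
With $b(y)=P_a(\text{not open}\mid\beta=y)\in[0,1]$, we have
$$\kappa P_a(\text{not open})-L\,\mathbb E_af=\sum_{y:\,\nu_a(y)>0}b(y)\big[\kappa\nu_a(y)-L\min\{\nu_a(y),\nu_a(y+\sigma)\}\big].$$
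Let $T$ be the set of those $y$ for which the bracket is positive. Since $\kappa\le L$, the minimum equals $\nu_a(y+\sigma)$ on $T$. So the sum is at most $\kappa\nu_a(T)-L\nu_a(T+\sigma)$.

The function $g=1+\kappa\mathbf 1_T-\kappa\mathbf 1_{T+\sigma}$ is positive, and its sum over $[1:n]$ is at most $n+1$. It satisfies $\log g\ge\kappa\mathbf 1_T-L\mathbf 1_{T+\sigma}$. Now (1) gives (6).

2\. Next we show that
$$\mathbb E_af\le\frac{5(J+K)}{\pi_0\pi_1}.\tag{7}$$
For $c\in\{0,1\}$, put
$$J_c=D(P_c^{\beta,V}\|P^{\beta,V}),\qquad K_c=D(P_c^{\beta,U}\|\nu\otimes P_c^U),$$
where $P$ is the unconditional law. Then $J=\pi_0J_0+\pi_1J_1$, $K=\pi_0K_0+\pi_1K_1$, and $D(\nu_c\|\nu)\le K_c$. Let $P'=\nu_a\otimes P_{\bar a}^U$. By (2), the triangle inequality and the Cauchy–Schwarz inequality,
$$\begin{aligned}\rho_1&:=\rho(P_a^{\beta,V},P_{\bar a}^{\beta,V})\le\sqrt{J_0}+\sqrt{J_1}\le\sqrt{J/(\pi_0\pi_1)},\\ \rho_2&:=\rho(P_{\bar a}^{\beta,U},P')\le\sqrt{K_0}+\sqrt{K_1}\le\sqrt{K/(\pi_0\pi_1)}.\end{aligned}$$
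In the second line, the intermediate distribution is $\nu\otimes P_{\bar a}^U$.

Let $f'(y,u)=t(y)$ if $P_{\bar a}^{\beta,U}(y+\sigma,u)=0$, and $f'(y,u)=0$ otherwise. By (5), we have $f(\beta,V)\le f'(\beta,U)$ almost surely under $P_{\bar a}$. Since $\nu_a(y)t(y)\le\nu_a(y+\sigma)$,
$$\mathbb E_{P'}f'\le P'\{(y,u):P_{\bar a}^{\beta,U}(y,u)=0\}\le\rho_2^2.$$
Applying (2) twice, we obtain
$$\sqrt{\mathbb E_af}\le\rho_1+\sqrt{\mathbb E_{\bar a}f'}\le\rho_1+\rho_2+\sqrt{\mathbb E_{P'}f'}\le\rho_1+2\rho_2.$$
This proves (7), because $(\rho_1+2\rho_2)^2\le5(\rho_1^2+\rho_2^2)$.

3\. Insert (7) into (6) and average over $a$. This gives
$$(H(\alpha)-\varepsilon)(1-\gamma)\le\log(n+1)-H(\beta\mid\alpha)+\frac{5L}{\pi_0\pi_1}(J+K).$$
It remains to check that $L/(\pi_0\pi_1)\le20\log\frac1\varepsilon$.

If $H(\alpha)>\frac12$, then $\pi_0\pi_1\ge\frac1{16}$ and $L\le\log\frac1\varepsilon$, which suffices. If $H(\alpha)\le\frac12$, then $L\le2H(\alpha)$. Moreover, $q=\min\{\pi_0,\pi_1\}\ge\varepsilon^2/4$, so
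$$\frac L{\pi_0\pi_1}\le2\left(\frac{\log\frac1q}{1-q}+\frac{\log\frac1{1-q}}q\right)\le4\log\tfrac1q+4\le8\log\tfrac1\varepsilon+12\le20\log\tfrac1\varepsilon.\qquad\square$$

### 2.2 All coordinates

**Proposition 1** *Suppose that $F$ has a strong $(r,d)$-relaxation. Let $\xi$ be any random element of $F$, and let $0<\varepsilon\le\frac12$. Then there are random variables $W_i$, jointly distributed with $\xi$, and functions $\gamma_i=\gamma_i(W_i)\in[0,1]$ such that*
$$\sum_{i=1}^n\mathbb E\gamma_i\le d-1\tag{8}$$
*and, with $h_i=h(\Pr(\xi_i=1\mid W_i))$,*
$$H(\xi)\le\log r+\sum_{i=1}^n\mathbb E\big[\gamma_ih_i+\varepsilon(1-\gamma_i)\big]+1700\log n\,\log\tfrac1\varepsilon.\tag{9}$$

*Proof* If $d>n$, take $W_i$ constant and $\gamma_i=1$. So assume that $d\le n$.

1\. *The random experiment.* For $y\in[1:n]^n$ and $s\in[0:n^2]$, put
$$\ell_{y,s}(x)=y^\top x-s+1,\qquad B_j(y,s)=B_j(\ell_{y,s}).$$
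Let $\eta$ be uniform on $[1:n]^n$ and independent of $\xi$, and let $s=\eta^\top\xi$. Then $\ell_{\eta,s}(\xi)=1$. By (4), we may therefore choose $j\in[0:r]$ with probability $\langle A_j(\xi),B_j(\eta,s)\rangle$. Put $C=(j,s)$. This variable takes at most $(r+1)(n^2+1)$ values.

Let $W_i=(C,\xi_{>i},\eta_{<i})$. Conditionally on each value of $W_i$, we use the setting of Sect. 2.1 with
$$\alpha=\xi_i,\qquad\beta=\eta_i,\qquad U=\xi_{<i},\qquad V=\eta_{>i}.$$
Denote the resulting quantities by $\gamma_i$, $J_i$ and $K_i$. They are functions of $W_i$.

2\. *Proof of (8).* Fix an outcome $(\xi,\eta,C)=(x,y,(j,s))$ of positive probability. Call a pair $(x',y')$ *admissible* if $(x',y',(j,s))$ has positive probability. Every admissible pair satisfies
$$y'^\top x'=s,\qquad\langle A_j(x'),B_j(y',s)\rangle>0.$$

Let $\mathcal O$ be the set of indices $i$ at which the fixed outcome is open. By (5), for each $i\in\mathcal O$ there are admissible pairs $(x^i,y)$ and $(x^i,y^i)$ with the following properties. The vector $x^i-x$ is supported on $[1:i]$, the vector $y^i-y$ is supported on $[i:n]$, and both have $i$th entry $1-2x_i$. Hence
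$$(y^i)^\top x=(y^i)^\top x^i-y^\top(x^i-x)-(y^i-y)^\top(x^i-x)=s-0-1.$$
For $l\in\mathcal O$ with $l<i$, the supports of $y^i-y$ and $x^l-x$ are disjoint. Thus
$$(y^i)^\top x^l=(y^i)^\top x+y^\top(x^l-x)+(y^i-y)^\top(x^l-x)=s-1.$$

Put $(x^0,y^0)=(x,y)$. We have shown that $\ell_{y^i,s}(x^l)=0$ whenever $l<i$ lie in $\{0\}\cup\mathcal O$. All terms in (4) are nonnegative, so $\langle A_j(x^l),B_j(y^i,s)\rangle=0$.

The kernel of $B_j(y^i,s)$ therefore contains the ranges of all $A_j(x^l)$ with $l<i$. By admissibility, it does not contain the range of $A_j(x^i)$. So each index in $\{0\}\cup\mathcal O$ strictly enlarges the sum of these ranges, and $1+|\mathcal O|\le d$. Taking expectations gives (8).

3\. *Conditioning on $C$ creates little dependence.* We claim that
$$I_0:=I(\xi;\eta\mid C)\le8\log n.\tag{10}$$
For $c=(j,s)$, let $\bar B_c$ be the average of $B_j(y,s)$ over all $y\in[1:n]^n$, and let $\bar B_c^+$ be its pseudoinverse. Put
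$$a_c(x)=\langle A_j(x),\bar B_c\rangle,\qquad b_c(y)=\langle\bar B_c^+,B_j(y,s)\rangle.$$
The range of $B_j(y,s)$ lies in that of $\bar B_c$, and the trace of a psd matrix bounds its eigenvalues. Hence $B_j(y,s)\preceq b_c(y)\bar B_c$. It follows that the law $P$ of $(\xi,\eta,C)$ is bounded pointwise by the measure
$$M(x,y,c)=\Pr(\xi=x)\,n^{-n}\,a_c(x)\,b_c(y).$$

The average of $b_c$ is $\operatorname{rank}\bar B_c\le d$. By (4), the total mass $|M|$ of $M$ satisfies
$$|M|\le d\sum_{s=0}^{n^2}\mathbb E\,\ell_{\eta,s}(\xi)^2\le n(n^2+1)^3\le n^8.$$
Under $M/|M|$, the first two coordinates are independent given the third. Therefore $I_0\le D(P\,\|\,M/|M|)\le\log|M|$, which proves (10).

4\. *Proof of (9).* By the chain rule,
$$\sum_i\mathbb EJ_i\le\sum_iI(\xi_i;\eta\mid C,\xi_{>i})=I_0,\qquad\sum_i\mathbb EK_i\le\sum_iI(\eta_i;\xi\mid C,\eta_{<i})=I_0.$$
Since conditioning does not increase entropy,
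$$\begin{aligned}\sum_iH(\xi_i,\eta_i\mid W_i)&\ge\sum_i\big[H(\xi_i\mid C,\eta,\xi_{>i})+H(\eta_i\mid C,\xi,\eta_{<i})\big]\\&=H(\xi,\eta\mid C)-I_0\\&\ge H(\xi)+n\log n-\log\big((r+1)(n^2+1)\big)-I_0.\end{aligned}$$
By Lemma 3, the left-hand side is at most
$$n\log(n+1)+\sum_i\mathbb E[\gamma_ih_i+\varepsilon(1-\gamma_i)]+200\,I_0\log\tfrac1\varepsilon.$$
Now (9) follows from (10), $n\log(1+\frac1n)\le2$, and $(r+1)(n^2+1)\le4rn^2$. □

## 3 Purely binary quadratic problems

We can now prove the main result.

**Theorem 1** *Let $\emptyset\ne F\subseteq\{0,1\}^n$ have a strong $(r,d)$-relaxation.*

1. *For every $\theta\in(0,1]$,*
$$r\ \ge\ n^{-2000\log n}\,(1+\theta)^{1-d}\sum_{x\in F}\theta^{|x|}.\tag{11}$$
*In particular, $d+\log r\ge\log|F|-2000\log^2n$.*
2. *We have $n+1-d\le2\log r+2(n-\log|F|)+3400\log n$.*

*Proof* 1. Let $Z=\sum_{x\in F}\theta^{|x|}$, and choose $\Pr(\xi=x)=\theta^{|x|}/Z$. Then
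$$H(\xi)=\log Z+\mathbb E|\xi|\,\log\tfrac1\theta.$$
By (1), $h(q)\le\log(1+\theta)+q\log\frac1\theta$ for all $q\in[0,1]$. Since $\gamma_i\le1$ and $\theta\le1$, this and (8) give
$$\sum_i\mathbb E[\gamma_ih_i]\le(d-1)\log(1+\theta)+\mathbb E|\xi|\,\log\tfrac1\theta.$$
Insert both relations into (9) with $\varepsilon=1/n$.

2\. Let $\xi$ be uniform on $F$, and take $\varepsilon=\frac12$. The sum in (9) is at most $\sum_i\mathbb E(1+\gamma_i)/2\le(n+d-1)/2$. Rearranging gives the claim. □

**Corollary 1** *For $F=\{0,1\}^n$ and $d\in[1:n+1]$,*
$$2^{\,n+1-d}\,n^{-2000\log n}\le r_d\le2^{\,n+1-d}+O(n^2).$$
*Moreover, $r_d$ is bounded by a polynomial in $n$ if and only if $(n-d)/\log n$ is bounded.*

*Proof* The cube is covered by $2^{n+1-d}$ of its faces of dimension $d-1$. Apply Lemma 1 and both parts of Theorem 1. □

## 4 Two problem classes

### 4.1 Multidimensional quadratic knapsack problems

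Let
$$F=\{x\in\{0,1\}^n:a_l^\top x\le b_l\text{ for }l\in[1:m]\},\qquad a_l\in\mathbb R^n_+,\quad b_l\ge0,\quad m\le n.\tag{12}$$
As before, $Q$ may have entries of both signs. Let $N_d$ be the least number of faces of the cube, of dimension at most $d-1$, which cover $F$. This is the number of blocks that Lemma 1 adds to the linear constraints when the order is lowered only by fixing variables. The next result compares this construction with all others, instance by instance.

**Theorem 2** *Let $F$ be as in (12), and let $d\in[1:n+1]$.*

1. *We have*
$$\log N_d-O\Big(\big(n^{2/3}+\sqrt{mn\log n}\big)\log n\Big)\le\log r_d\le\log N_d+O(\log n).$$
*In particular, $r_d=N_d\,2^{\pm o(n)}$ if $m=o(n/\log^3n)$.*
2. *If each $b_l$ is at least half the sum of the entries of $a_l$, then $\log r_d=n-d\pm O(m+\log^2n)$.*

*Proof* The upper bounds follow from Lemma 1. For the lower bounds we use the inequality of Harris (1960): under a product measure on $\{0,1\}^n$, an intersection of decreasing events has probability at least the product of their probabilities.

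In part 2, each constraint is satisfied by at least one of any two complementary binary vectors. Hence $|F|\ge2^{n-m}$, and Theorem 1 applies.

For part 1, consider a strong $(r,d)$-relaxation. Put $\tau=m\log n$ and $\Delta=n^{2/3}+\sqrt{n\tau}$. Since $N_d\le2^n$, we may assume that $\tau\le n$, and thus $\tau\le\Delta$. It suffices to prove the following claim, because greedy covering then yields $N_d\le r\,2^{O(\Delta\log n)}$.

*Claim. For every nonempty $G\subseteq F$, some face of dimension at most $d-1$ contains at least $|G|\,r^{-1}2^{-O(\Delta\log n)}$ points of $G$.*

(a) *A concentrated subset.* We use a standard energy argument. Choose a nonempty $G'\subseteq G$ which maximizes $\log|G'|+n^{-1/3}\|p\|_2^2$, where $p$ is the barycenter of $G'$. Then $|G'|\ge2^{-n^{2/3}}|G|$.

Split $G'$ into two nonempty parts, with relative sizes $\lambda$ and $1-\lambda$ and barycenters $p^+$ and $p^-$. Maximality gives
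$$\lambda\|p^+-p\|_2^2\le\lambda\|p^+\|_2^2+(1-\lambda)\|p^-\|_2^2-\|p\|_2^2\le n^{1/3}h(\lambda)\le n^{1/3}.$$
If $\lambda\ge\frac14$, this implies $\|p^+-p\|_1\le2n^{2/3}$. Consequently, for every $c\in[-1,1]^n$,
$$\big|\{x\in G':c^\top(x-p)>2n^{2/3}\}\big|<|G'|/4.\tag{13}$$

(b) *A nearly independent feasible vector.* We have $a_l^\top p\le b_l$ for all $l$. Let $\mu$ be the product measure with mean $p'=(1-\frac1n)p$. By Markov's inequality, each constraint holds with $\mu$-probability at least $1/n$. So $\mu(F)\ge2^{-\tau}$.

Let $\xi$ have the law $\mu(\cdot\mid F)$, and put $q=\mathbb E\xi$. Identifying Bernoulli laws with their means, we have
$$\tau\ge D(\mu(\cdot\mid F)\,\|\,\mu)=\Big[\sum_iH(\xi_i)-H(\xi)\Big]+\sum_iD(q_i\|p_i').$$
Both terms are nonnegative. With Pinsker's inequality, we obtain
$$\sum_iH(\xi_i)\le H(\xi)+\tau,\qquad\|q-p\|_1\le1+\sqrt{n\tau}.\tag{14}$$

(c) *Erasing coordinates.* Apply Proposition 1 to $\xi$ with $\varepsilon=1/n$. Given $(W_i,\xi_i)$, let $\zeta_i=*$ with probability $\gamma_i(W_i)$, and let $\zeta_i=\xi_i$ otherwise. Then
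$$H(\xi_i\mid\zeta_i)\ge H(\xi_i\mid\zeta_i,W_i)=\mathbb E[\gamma_ih_i].$$
By (8), (9) and (14),
$$\sum_i\Pr(\zeta_i=*)\le d-1,\qquad\sum_iI(\xi_i;\zeta_i)\le\log r+\tau+O(\log^2n).\tag{15}$$

Let $\Gamma_i(\cdot\mid a)$ be the law of $\zeta_i$ given $\xi_i=a$. If $\Pr(\xi_i=a)=0$, take the point mass at $a$. Let $\omega_i$ be the mixture of the law of $\zeta_i$, with weight $1-\frac1n$, and the uniform law on $\{0,1,*\}$, with weight $\frac1n$.

(d) *A random face.* Given $x\in\{0,1\}^n$, draw $z_i\sim\Gamma_i(\cdot\mid x_i)$ independently. The word $z$ describes a face $F_z$ of the cube which contains $x$. Its dimension $\delta$ is the number of stars in $z$. Put
$$\Lambda=\sum_i\log\frac{\Gamma_i(z_i\mid x_i)}{\omega_i(z_i)}.$$
Since $\omega_i\ge1/(3n)$, the means of $\delta$ and $\Lambda$ are affine functions of $x$ whose linear coefficients have absolute value at most $\log(3n)$. For each $x$, both variances are $O(n\log^2n)$.

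At the point $q$, the first affine function equals $\sum_i\Pr(\zeta_i=*)$. The second is at most
$$\sum_iI(\xi_i;\zeta_i)-n\log(1-\tfrac1n)\le\sum_iI(\xi_i;\zeta_i)+2.$$
Combine this with (13), (14), (15) and Chebyshev's inequality. There is a number $t=O(\Delta\log n)$ such that, for at least half of all $x\in G'$, the event
$$\delta\le d-1+t\quad\text{and}\quad\Lambda\le\log r+t$$
has probability at least $\frac12$. On this event, $\prod_i\Gamma_i(z_i\mid x_i)\le r2^t\prod_i\omega_i(z_i)$. Summing over $x$ and $z$ gives
$$\frac{|G'|}4\le r2^t\sum_{z:\,\dim F_z\le d-1+t}|G'\cap F_z|\prod_i\omega_i(z_i).$$

So some face of dimension at most $d-1+t$ contains at least $|G'|/(4r2^t)$ points of $G'$. Its vertices are covered by at most $2^t$ faces of dimension at most $d-1$. One of these proves the claim. □

### 4.2 Quadratic assignment problems

Now let $F$ be the set of permutation matrices of order $k\ge2$, so that $n=k^2$. The objective is an arbitrary quadratic function of the entries. The reduced DNN relaxation has one psd block of order $(k-1)^2+1$ and $O(k^4)$ linear inequalities.

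**Theorem 3** *For this set $F$, the following hold.*

1. *If $1\le d\le k/2+1$, then*
$$\frac{k!}{2^{d-1}}\,k^{-O(\log k)}\le r_d\le\frac{k!}{2^{d-1}}+O(k^4).$$
2. *If $k\le d\le k^2$, then*
$$\Big(\frac{k^2}{e^2d}\Big)^kk^{-O(\log k)}\le r_d\le\Big(\frac{4k^2}d\Big)^k+O(k^4).$$

*Proof* 1. The lower bound is (11) with $\theta=1$. For the upper bound, take the subgroup generated by $d-1$ disjoint transpositions. Each of its $k!/2^{d-1}$ cosets has affine dimension $d-1$, so Lemma 1 applies.

2\. For the lower bound, take $\theta=k/d$ in (11). We have $\sum_{x\in F}\theta^{|x|}=k!\,\theta^k$, $k!\ge(k/e)^k$ and $(1+\theta)^{d-1}\le e^k$.

For the upper bound, put $q=\lfloor d/k\rfloor$. Partition $[1:k]$ into $g=\lceil k/q\rceil\le4k^2/d$ classes of sizes $q_i\le q$. The subgroup preserving every class has index at most $g^k$. Each coset has affine dimension
$$\sum_i(q_i-1)^2\le k(q-1)\le d-1.$$
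Apply Lemma 1. □

In particular, a linear or second-order cone relaxation of this problem which always matches the DNN bound needs $k!\,k^{-O(\log k)}$ linear inequalities or three-dimensional cones. Up to a quasipolynomial factor, it is as large as the list of all assignments.

## 5 Conclusion and outlook

For unconstrained binary QPs, polynomially many blocks can lower the order $n+1$ only by $O(\log n)$ without weakening the DNN bound. Beyond that, each further unit doubles the number of blocks, up to one overall quasipolynomial factor. For knapsack sets with $o(n/\log^3n)$ constraints, the exponential growth rate of the best relaxation is that of the best cover by faces of the cube.

These results are asymptotic, and we have not optimized the constants. They concern one relaxation serving all objectives. They do not restrict methods which exploit the structure of a given $Q$, or which accept a weaker bound. It remains open whether the factor $n^{-O(\log n)}$ in (11) can be made polynomial, and what the correct constant is between $e^{-2}$ and $4$ in Theorem 3.

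## References

Averkov G (2019) Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J Appl Algebra Geom 3:128–151

Balas E (1998) Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl Math 89:3–44

Barak B, Braverman M, Chen X, Rao A (2013) How to compress interactive communication. SIAM J Comput 42:1327–1363

Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. J Comput Syst Sci 68:702–732

Bomze IM, Cheng J, Dickinson PJC, Lisser A (2017) A fresh CP look at mixed-binary QPs: new formulations and relaxations. Math Program 166:159–184

Bomze IM, Cheng J, Dickinson PJC, Lisser A, Liu J (2018) Notoriously hard (mixed-)binary QPs: empirical evidence on new completely positive approaches. Comput Manag Sci. https://doi.org/10.1007/s10287-018-0337-6

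Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). Math Oper Res 40:756–772

Braun G, Pokutta S (2016) Common information and unique disjointness. Algorithmica 76:597–629

Braverman M, Moitra A (2013) An information complexity approach to extended formulations. In: Proc STOC 2013, pp 161–170

Burer S (2009) On the copositive representation of binary and continuous nonconvex quadratic programs. Math Program 120:479–495

Cover TM, Thomas JA (2006) Elements of information theory, 2nd edn. Wiley, Hoboken

Fawzi H, Parrilo PA (2013) Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. J ACM 62(2), Article 17

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. Math Oper Res 38:248–264

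Harris TE (1960) A lower bound for the critical probability in a certain percolation process. Proc Camb Philos Soc 56:13–20

Kaibel V, Weltge S (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput Geom 53:397–401

Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. In: Proc STOC 2015, pp 567–576

Pelleriti N, Pokutta S (2026) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578

Saunderson J (2020) Limitations on the expressive power of convex cones without long chains of faces. SIAM J Optim 30:1033–1047

Song D, Parrilo PA (2021) On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080

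Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. J Comput Syst Sci 43:441–466
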